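\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\dO}{{\partial\Omega}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Qad}{Q_{\mathrm{ad}}}
\newcommand{\Qadh}{Q_{\mathrm{ad},h}}
\newcommand{\oq}{\bar q}
\newcommand{\ou}{\bar u}
\newcommand{\oz}{\bar z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}

\title{An Elementary Error Analysis for Dirichlet Control Problems
on Convex Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the finite element error estimates of Pfefferer and
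Vexler for Dirichlet boundary control of the Laplace equation on a bounded convex
polyhedron in three dimensions. The setting is theirs: $L^2$ regularization,
constant control bounds $q_a<0<q_b$, a desired state in $H^1$, and linear elements
on quasi-uniform meshes. If $\omega_\Om$ is the largest interior edge angle, the
$L^2$ error of the control is of order $h^{1/2+s}$ for
$0<s<\min(\pi/\omega_\Om-1,1/2)$. For $\omega_\Om<2\pi/3$ we obtain the order
$h\abs{\ln h}^{1/2}$, slightly better than the known $h\abs{\ln h}$. One argument
covers both variational and cellwise linear control discretization. It needs no
fractional Sobolev spaces and no theory of edge or vertex singularities.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Om\subset\R^3$ be a bounded convex polyhedron. Given $\alpha>0$, real numbers
$q_a<0<q_b$ and a desired state $u_d$, we study the problem
\begin{subequations}\label{eq:problem}
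\begin{equation}
 \text{minimize}\quad J(q,u)=\frac12\norm{u-u_d}_{L^2(\Om)}^2
 +\frac\alpha2\norm{q}_{L^2(\dO)}^2,
\end{equation}
where the control $q$ determines the state $u$ through
\begin{equation}\label{eq:state}
 -\Delta u=0\quad\text{in }\Om,\qquad u=q\quad\text{on }\dO,
\end{equation}
and is restricted by
\begin{equation}
 q_a\le q\le q_b\quad\text{almost everywhere on }\dO.
\end{equation}
\end{subequations}

Finite element approximations of such problems were analyzed in
\cite{CR,MRV,AMPR} for polygons. For smooth domains, the order
$h\abs{\ln h}^{1/2}$ was obtained in \cite{DGH}. The case of convex polyhedra was
settled by Pfefferer and Vexler \cite[Theorems 16 and 17]{PV}. Their proof draws on
the weighted regularity theory for edges and vertices \cite{MR}, on higher order
trace theorems for Lipschitz domains \cite{MMS}, on the estimates of \cite{JK} for
harmonic functions, and on H\"older estimates for derivatives of Green's function.
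We keep their central idea, which is to pair a weighted interpolation error of the
adjoint state with a weighted bound for discrete harmonic functions. We show that
convexity gives direct access to everything this idea requires. The only results on
elliptic regularity that we quote are the $H^2$ estimates on convex domains and in
the interior of a ball. The proof has the following parts.

\begin{itemize}
\item \emph{A formula for the normal trace.} For $z\in H^2(\Om)\cap H^1_0(\Om)$ we
write down a Lipschitz function of $x$ and $\nabla z(x)$ whose trace is
$\partial_nz$, see Lemma~\ref{lem:trace}. All regularity can then be measured
inside $\Om$, by a single weighted integral.

\item \emph{Regularity from one edge at a time.} A convex polyhedron lies inside the
wedge of each of its edges. The one-dimensional Poincar\'e inequality in that wedge
yields the required decay of the adjoint state, see Lemma~\ref{lem:edge}. Vertices
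never have to be examined. The resulting weighted regularity is known \cite{MR}, and
the method is the classical one of weighted energy estimates followed by rescaled
local estimates, cf.\ \cite{BK,CDN}.

\item \emph{A concave weight for discrete harmonic functions.} We reprove the
weighted stability estimate \cite[Theorem 14]{PV} by one integration by parts, see
Theorem~\ref{thm:stab}. Testing with the interpolant of a weighted discrete function
is an established device, used for such estimates in \cite{LM,PV}; see also
\cite{MW} for related flux estimates. Here the weight is concave, so the term
containing its Laplacian has a good sign and absorbs the interpolation error.

\item \emph{Error estimates for both discretizations at once.} For $u_d\in H^1(\Om)$
and linear elements on shape regular quasi-uniform meshes,
Theorem~\ref{thm:main} gives
\[
 \norm{\oq-\oq_h}_{L^2(\dO)}\le c\,h^{\frac12+s}\norm{u_d}_{H^1(\Om)}
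 \qquad\text{for } 0<s<\min\Bigl(\frac{\pi}{\omega_\Om}-1,\frac12\Bigr),
\]
where $\omega_\Om$ is the largest interior edge angle. If
$\omega_\Om<\frac23\pi$, the factor $h^{\frac12+s}$ may be replaced by
$h(1+\abs{\ln h})^{\frac12}$. The concluding energy argument is that of
\cite[Theorem 3.2]{AMPR}, and the use of a comparison control adapted to the
constraints goes back to \cite{CR}. Ours is obtained by truncating nodal values.
\end{itemize}

Section~\ref{sec:reg} contains the trace formula and the weighted regularity, and
Section~\ref{sec:ocp} the optimality condition. Discrete harmonic functions are
studied in Section~\ref{sec:fem}. The error estimates are proved in
Section~\ref{sec:error}. For numerical experiments we refer to
\cite[Section 6]{PV}.

\section{Normal traces and weighted regularity}\label{sec:reg}

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of
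$L^2(\Om)$, and add a subscript for other sets of integration. The constant $c$ may
depend on $\Om$, on $\alpha$, on the exponent $s$ fixed below, and on the shape
regularity and quasi-uniformity of the meshes, but on nothing else.

Place the origin in $\Om$. For a face $F$ with outer unit normal $n_F$, let
$\ell_F(x)=\ell_F(0)-x\cdot n_F$ be the signed distance to the plane of $F$. For an
edge $e$, let $\omega_e$ be its interior angle and $r_e$ the distance to the line
containing $e$. Set
\[
 \rho=\min_F\ell_F,\qquad \rho_0=\rho(0)>0,\qquad r=\min_e r_e,\qquad
 \omega_\Om=\max_e\omega_e,\qquad \lambda_\Om=\frac{\pi}{\omega_\Om}>1 .
\]
The functions $\rho$ and $r$ have Lipschitz constant $1$, and $\rho$ is concave on
$\R^3$. In $\Om$, $\rho$ is the distance to $\dO$, and $0<\rho\le r\le\diam\Om$.
Throughout, $s$ is a number with
\begin{equation}\label{eq:s}
 0<s\le\tfrac12\qquad\text{and}\qquad s<\lambda_\Om-1 .
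\end{equation}
Thus $s=\frac12$ is allowed exactly when $\omega_\Om<\frac23\pi$. We collect the
first and second derivatives of a function $z$ in the vector
$\D z=(\nabla z,\nabla^2z)$.

We use two standard regularity results. First, for $f\in L^2(\Om)$ the weak solution
of
\begin{equation}\label{eq:poisson}
 -\Delta z=f\quad\text{in }\Om,\qquad z=0\quad\text{on }\dO
\end{equation}
lies in $H^2(\Om)\cap H^1_0(\Om)$ and satisfies
$\norm{z}_{H^2(\Om)}\le c\norm{f}$, see \cite[Theorem 3.2.1.2]{G}. Second, if $B$ is
a ball, $v\in H^1(B)$ and $\Delta v\in L^2(B)$, then on the concentric ball
$\frac12B$ of half the radius
\begin{equation}\label{eq:interior}
 \norm{v}_{H^2(\frac12B)}\le C\bigl(\norm{v}_B+\norm{\Delta v}_B\bigr),
\end{equation}
with $C$ depending only on the radius, see \cite[Section 6.3.1]{E}. We also recall
that composition with a Lipschitz function preserves $H^1(\Om)$ and commutes with
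taking traces.

\begin{lemma}\label{lem:trace}
For $z\in H^2(\Om)\cap H^1_0(\Om)$, the function
\[
 Nz=\max\bigl(-\abs{\nabla z},\,
 \min(\abs{\nabla z},\,\rho_0^{-1}x\cdot\nabla z)\bigr)
\]
belongs to $H^1(\Om)$, has the trace $\partial_nz$, and satisfies
$\abs{\nabla Nz}\le c\abs{\D z}$ almost everywhere.
\end{lemma}

\begin{proof}
The chain rule gives $Nz\in H^1(\Om)$ and the gradient bound. On a face $F$ the
tangential derivatives of $z$ vanish, so $\nabla z=(\partial_nz)n_F$. Hence
$\abs{\nabla z}=\abs{\partial_nz}$ and
$\rho_0^{-1}x\cdot\nabla z=\theta\,\partial_nz$ on $F$, with
$\theta=\ell_F(0)/\rho_0\ge1$. Truncating $\theta\,\partial_nz$ at
$\pm\abs{\partial_nz}$ gives $\partial_nz$.
\end{proof}

The next lemma is the only place where the size of the edge angles matters.

\begin{lemma}\label{lem:edge}
Let $s$ satisfy \eqref{eq:s}, let $f\in H^1(\Om)$, and let $z$ solve
\eqref{eq:poisson}. Then
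\[
 \norm{r^{-2-s}z}+\norm{r^{-s}f}\le c\norm{f}_{H^1(\Om)}.
\]
\end{lemma}

\begin{proof}
It suffices to prove this with $r_e$ in place of $r$, for each edge $e$. Since
$3s<2$, we have $r_e^{-s}\in L^3(\Om)$, and therefore
$\norm{r_e^{-s}f}\le c\norm{f}_{L^6(\Om)}\le c\norm{f}_{H^1(\Om)}$.

By convexity, $\Om$ lies in a wedge $\{0<\theta<\omega_e\}$, where $\theta$ is the
polar angle around $e$. Extend $\varphi\in H^1_0(\Om)$ by zero to this wedge. The
Poincar\'e inequality
$(\pi/\omega_e)^2\int_0^{\omega_e}\varphi^2\,d\theta
\le\int_0^{\omega_e}(\partial_\theta\varphi)^2\,d\theta$
and the bound $\abs{\partial_\theta\varphi}\le r_e\abs{\nabla\varphi}$ give
\[
 \lambda_\Om\norm{\varphi/r_e}\le\norm{\nabla\varphi}.
\]
For $\eps>0$ the function $m=\max(r_e,\eps)^{-1-s}$ is bounded and Lipschitz, with
$\abs{\nabla m}\le(1+s)m/r_e$ and $r_em\le r_e^{-s}$. Taking $\varphi=mz$ and
testing \eqref{eq:poisson} with $m^2z$, we find
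\[
 \bigl(\lambda_\Om^2-(1+s)^2\bigr)\norm{mz/r_e}^2
 \le\norm{\nabla(mz)}^2-\norm{z\nabla m}^2
 =(f,m^2z)\le\norm{r_e^{-s}f}\,\norm{mz/r_e}.
\]
The factor on the left is positive by \eqref{eq:s}. Divide by the finite number
$\norm{mz/r_e}$ and let $\eps\to0$, using monotone convergence.
\end{proof}

Local estimates at a flat boundary transfer this decay to the derivatives.

\begin{lemma}\label{lem:local}
Under the assumptions of Lemma~\ref{lem:edge},
\[
 \norm{r^{-s}\D z}+\norm{r^{1-s}\nabla\D z}\le c\norm{f}_{H^1(\Om)}.
\]
\end{lemma}

\begin{proof}
Let $x\in\Om$, let $F$ be a face with $\ell_F(x)=\rho(x)$, and let $F'$ be any other
face. The point $y=x+\rho(x)n_F$ lies in $\bar F$, and so does the disc of radius
$r(y)$ around $y$ in the plane of $F$. As $\ell_{F'}\ge0$ on this disc,
$\ell_{F'}(y)\ge\abs{n_F\times n_{F'}}\,r(y)$. If the two faces are parallel, then
$\ell_{F'}(y)$ is a positive constant instead. In either case
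$r(y)\le c\,\ell_{F'}(y)$, and $\abs{x-y}\le\ell_{F'}(x)$ gives
$r(x)\le c\,\ell_{F'}(x)$. So there is $\kappa\in(0,\frac12]$, depending only on
$\Om$, such that the ball $B=B_x$ with center $x$ and radius $R=\kappa r(x)$ meets
no face plane other than that of $F$.

We claim that
\begin{equation}\label{eq:local}
 \sum_{k=1}^3R^k\norm{\nabla^kz}_{\Om\cap\frac14B}
 \le c\bigl(\norm{z}_{\Om\cap B}+R^2\norm{f}_{\Om\cap B}
 +R^3\norm{\nabla f}_{\Om\cap B}\bigr).
\end{equation}
By scaling we may take $R=1$. Extend $z$ and $f$ from $\Om\cap B$ to $B$ by odd
reflection in the plane of $F$. This is possible because the center of $B$ lies in
$\Om$. Then $z\in H^1(B)$ and $-\Delta z=f$ in $B$. For each direction $\tau$
parallel to $F$ we also have $-\Delta\partial_\tau z=\partial_\tau f\in L^2(B)$.
Apply \eqref{eq:interior} to $z$ on $B$ and then to $\partial_\tau z$ on
$\frac12B$. This bounds all derivatives in \eqref{eq:local} except the third one in
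the direction $n_F$, which is determined by the others through
$-\nabla\Delta z=\nabla f$ in $\Om$. This proves the claim.

By Vitali's covering lemma there are points $x_j\in\Om$ such that the balls
$\frac1{20}B_{x_j}$ are disjoint and the balls $\frac14B_{x_j}$ cover $\Om$. On
$B_{x_j}$ we have $\frac12r(x_j)\le r\le\frac32r(x_j)$, so a comparison of volumes
shows that the $B_{x_j}$ have bounded overlap. Multiplying \eqref{eq:local} by
$R^{-2-s}$, squaring and summing over $j$ yields
\[
 \sum_{k=1}^3\norm{r^{k-2-s}\nabla^kz}
 \le c\bigl(\norm{r^{-2-s}z}+\norm{r^{-s}f}+\norm{r^{1-s}\nabla f}\bigr).
\]
Since $r$ is bounded, Lemma~\ref{lem:edge} finishes the proof.
\end{proof}

The following bound is the only information on $z$ beyond $H^2$ regularity that
enters the error analysis.

\begin{theorem}\label{thm:reg}
Let $s$ satisfy \eqref{eq:s}, let $f\in H^1(\Om)$, and let $z$ solve
\eqref{eq:poisson}. For $0<h\le\diam\Om$,
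\[
 \int_\Om\frac{\abs{\D z}^2}{\rho+h}\,dx\le c\,\Lambda_h\norm{f}_{H^1(\Om)}^2,
 \qquad\text{where}\quad
 \Lambda_h=\begin{cases}h^{2s-1}&\text{if }s<\frac12,\\
 1+\abs{\ln h}&\text{if }s=\frac12.\end{cases}
\]
\end{theorem}

\begin{proof}
Put $Y=\abs{\D z}^2$ and $L=\ln(1+\rho/h)$. We have
$0\le L\le c\,\Lambda_h\,r^{1-2s}$. For $s=\frac12$ this is clear, and for
$s<\frac12$ it follows from $\ln(1+t)\le t^\beta/\beta$ with $\beta=1-2s$. Hence, by
Lemma~\ref{lem:local},
\[
 \int_\Om L\,\abs{\dv(xY)}\,dx
 \le c\,\Lambda_h\norm{r^{-s}\D z}
 \bigl(\norm{r^{1-s}\D z}+\norm{r^{1-s}\nabla\D z}\bigr)
 \le c\,\Lambda_h\norm{f}_{H^1(\Om)}^2 .
\]
Almost everywhere on the set $\{\rho=\ell_F\}$ we have
$x\cdot\nabla\rho=\rho-\ell_F(0)\le\rho-\rho_0$. Thus
$\rho_0/(\rho+h)\le1-x\cdot\nabla L$ almost everywhere in $\Om$, and
\[
 \rho_0\int_\Om\frac{Y}{\rho+h}\,dx
 \le\int_\Om Y\,dx-\int_\Om Y\,x\cdot\nabla L\,dx
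 =\int_\Om Y\,dx+\int_\Om L\,\dv(xY)\,dx .
\]
To justify the integration by parts, perform it with the compactly supported
function $\max(L-\eps,0)$ and let $\eps\to0$ by dominated convergence. Since
$\int_\Om Y\,dx\le c\norm{f}^2$ and $1\le c\,\Lambda_h$, the assertion follows.
\end{proof}

\section{The continuous control problem}\label{sec:ocp}

For $q\in L^2(\dO)$ the state $Sq\in L^2(\Om)$ is the very weak solution of
\eqref{eq:state}, defined by
\begin{equation}\label{eq:veryweak}
 (Sq,-\Delta\varphi)=-(q,\partial_n\varphi)_\dO
 \qquad\text{for all }\varphi\in H^2(\Om)\cap H^1_0(\Om).
\end{equation}
By $H^2$ regularity and the Riesz representation theorem, this defines a bounded
operator $S\colon L^2(\dO)\to L^2(\Om)$. For the same test functions, Green's
formula reads
\begin{equation}\label{eq:green}
 (v,-\Delta\varphi)=(\nabla v,\nabla\varphi)-(v,\partial_n\varphi)_\dO
 \qquad\text{for all }v\in H^1(\Om).
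\end{equation}
It shows that if $q$ is the trace of some $U\in H^1(\Om)$, then $Sq$ is the usual
weak solution. In particular $\norm{\nabla Sq}\le\norm{\nabla U}$.

Let $\Qad=\{q\in L^2(\dO): q_a\le q\le q_b\text{ a.e.}\}$ and $u_d\in L^2(\Om)$.
Problem \eqref{eq:problem} consists in minimizing the continuous, strongly convex
functional $j(q)=J(q,Sq)$ over $\Qad$, so it has a unique solution $\oq$. Let
$\ou=S\oq$, and let the adjoint state $\oz$ solve \eqref{eq:poisson} with
$f=\ou-u_d$. We set
\[
 G=\alpha^{-1}N\oz,\qquad g=G|_\dO=\alpha^{-1}\partial_n\oz,\qquad
 \Pi(t)=\max(q_a,\min(q_b,t)).
\]

\begin{proposition}\label{prop:opt}
We have $\oq=\Pi(g)$. If $u_d\in H^1(\Om)$, then
$\norm{\ou-u_d}_{H^1(\Om)}\le c\norm{u_d}_{H^1(\Om)}$.
\end{proposition}

\begin{proof}
By \eqref{eq:veryweak},
$j'(\oq)(p)=(\ou-u_d,Sp)+\alpha(\oq,p)_\dO=\alpha(\oq-g,p)_\dO$. The optimality
condition $j'(\oq)(q-\oq)\ge0$ for all $q\in\Qad$ therefore says that
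$\oq=\Pi(g)$. From $j(\oq)\le j(0)$ we get $\norm{\ou-u_d}\le\norm{u_d}$. Since
$\oq$ is the trace of $\Pi(G)\in H^1(\Om)$, Lemma~\ref{lem:trace} gives
\[
 \norm{\nabla\ou}\le\norm{\nabla\Pi(G)}\le\norm{\nabla G}
 \le c\norm{\oz}_{H^2(\Om)}\le c\norm{u_d}.\qedhere
\]
\end{proof}

\section{Estimates for the discrete state equation}\label{sec:fem}

We work with a shape regular, quasi-uniform family of conforming tetrahedral meshes
of $\Om$, where $h$ is the largest cell diameter. Let $\widehat V_h$ be the space of
continuous cellwise linear functions, $V_h=\widehat V_h\cap H^1_0(\Om)$, and
$V_h^\partial$ the space of traces of $\widehat V_h$. Let $P_h^\partial$ be the
$L^2(\dO)$ projection onto $V_h^\partial$. For $q\in L^2(\dO)$ the discrete state
$S_hq\in\widehat V_h$ is defined by
\begin{equation}\label{eq:Sh}
 S_hq=P_h^\partial q\quad\text{on }\dO,\qquad
 (\nabla S_hq,\nabla\varphi_h)=0\quad\text{for all }\varphi_h\in V_h .
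\end{equation}
It minimizes $\norm{\nabla v_h}$ among all $v_h\in\widehat V_h$ with trace
$P_h^\partial q$.

We need three standard facts, see \cite{BS,SZ}. On each cell $K$, the Lagrange
interpolation $i_h$ and the Scott--Zhang interpolation $\tilde\imath_h$ satisfy
\begin{align}
 \norm{\nabla(v-i_hv)}_K&\le ch\norm{\nabla^2v}_K
 &&\text{for }v\in H^2(K),\label{eq:lagrange}\\
 \norm{v-\tilde\imath_hv}_K+h\norm{\nabla\tilde\imath_hv}_K
 &\le ch\norm{\nabla v}_{\widetilde K}
 &&\text{for }v\in H^1(\Om),\label{eq:sz}
\end{align}
where $\widetilde K$ is the union of the cells touching $K$. Further, let
$\psi_h\in V_h^\partial$, and let $b_h\in\widehat V_h$ vanish at the interior nodes
and satisfy $\abs{b_h(y)}\le\abs{\psi_h(y)}$ at each boundary node $y$. Then, by
scaling,
\begin{equation}\label{eq:zero}
 \norm{\nabla b_h}^2\le ch\sum_{y}\psi_h(y)^2\le ch^{-1}\norm{\psi_h}_\dO^2 .
\end{equation}

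The first estimate is the usual duality argument.

\begin{lemma}\label{lem:duality}
For all $\psi_h\in V_h^\partial$ we have
$\norm{S\psi_h-S_h\psi_h}\le ch\norm{\nabla S_h\psi_h}$.
\end{lemma}

\begin{proof}
Let $z$ solve \eqref{eq:poisson} with $f=S_h\psi_h-S\psi_h$. By
\eqref{eq:veryweak}, \eqref{eq:green} and \eqref{eq:Sh},
\[
 \norm{f}^2=(\nabla S_h\psi_h,\nabla z)=(\nabla S_h\psi_h,\nabla(z-i_hz))
 \le ch\norm{\nabla S_h\psi_h}\,\norm{f}.\qedhere
\]
\end{proof}

The second is the weighted stability estimate. Its proof uses the concavity of
$\rho$.

\begin{theorem}\label{thm:stab}
For all $q\in L^2(\dO)$ we have
$\norm{(\rho+h)^{\frac12}\nabla S_hq}\le c\norm{P_h^\partial q}_\dO$.
\end{theorem}

\begin{proof}
Write $v_h=S_hq$, $\psi_h=P_h^\partial q$ and $M=\norm{\psi_h}_\dO$. The minimizing
property of $v_h$ and \eqref{eq:zero} give
\begin{equation}\label{eq:crude}
 \norm{\nabla v_h}\le ch^{-\frac12}M .
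\end{equation}
Let $w$ be the convolution of $\rho$ with a standard nonnegative mollifier of radius
$h$. Then $w$ is smooth and concave on $\R^3$, and
\[
 \abs{w-\rho}\le h,\qquad\abs{\nabla w}\le1,\qquad\abs{\nabla^2w}\le ch^{-1}.
\]
As $\nabla^2w$ is negative semidefinite, $\abs{\nabla^2w}\le-\Delta w$.
Consequently
\begin{equation}\label{eq:concave}
 A:=\int_\Om(-\Delta w)\,v_h^2\,dx\ge0\qquad\text{and}\qquad
 \norm{v_h\nabla^2w}^2\le ch^{-1}A .
\end{equation}
Integrating $\frac12\nabla w\cdot\nabla(v_h^2)$ by parts, we obtain
\begin{equation}\label{eq:identity}
 \int_\Om w\abs{\nabla v_h}^2\,dx+\frac A2
 =(\nabla v_h,\nabla(wv_h))-\frac12\int_\dO\psi_h^2\,\partial_nw\,d\sigma .
\end{equation}
The boundary term is at most $\frac12M^2$ in modulus. Decompose
$i_h(wv_h)=\varphi_h+b_h$, where $\varphi_h\in V_h$ and $b_h$ vanishes at the
interior nodes. Since $\abs{w}\le h$ on $\dO$, estimate \eqref{eq:zero} applied to
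$b_h/h$ gives $\norm{\nabla b_h}\le ch^{\frac12}M$. On each cell $v_h$ is affine, so
$\abs{\nabla^2(wv_h)}\le\abs{v_h\nabla^2w}+2\abs{\nabla v_h}$ there. By
\eqref{eq:lagrange}, \eqref{eq:crude} and \eqref{eq:concave},
\[
 \norm{\nabla(wv_h-\varphi_h)}
 \le ch\bigl(\norm{v_h\nabla^2w}+\norm{\nabla v_h}\bigr)+\norm{\nabla b_h}
 \le ch^{\frac12}\bigl(A^{\frac12}+M\bigr).
\]
Together with \eqref{eq:Sh} and \eqref{eq:crude}, this yields
\[
 (\nabla v_h,\nabla(wv_h))=(\nabla v_h,\nabla(wv_h-\varphi_h))
 \le cM\bigl(A^{\frac12}+M\bigr)\le\frac A2+cM^2 .
\]
Hence \eqref{eq:identity} gives $\int_\Om w\abs{\nabla v_h}^2\,dx\le cM^2$. The
assertion follows from $\rho+h\le w+2h$ and \eqref{eq:crude}.
\end{proof}

\section{Error estimates for the discretized control problem}\label{sec:error}

The discrete problem is
\begin{equation}\label{eq:discrete}
 \text{minimize}\quad J(q,S_hq)\quad\text{over }q\in\Qadh,
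\end{equation}
with $\Qadh=\Qad$ for the variational discretization of \cite{H}, and
$\Qadh=\Qad\cap V_h^\partial$ for the cellwise linear discretization. In both cases
there is a unique solution $\oq_h$. With $\ou_h=S_h\oq_h$, it satisfies
\begin{equation}\label{eq:vi}
 (\ou_h-u_d,S_h(\oq_h-q))+\alpha(\oq_h,\oq_h-q)_\dO\le0
 \qquad\text{for all }q\in\Qadh .
\end{equation}
We shall bound every error term by the single quantity
\[
 \eps_h=h\,\norm{(\rho+h)^{-\frac12}\D\oz}.
\]

\subsection{An admissible comparison control}

We approximate $G$ first and truncate afterwards. Define
\[
 G_h=\tilde\imath_hG,\qquad U_h=i_h\Pi(G_h),\qquad
 g_h=G_h|_\dO,\qquad p_h=U_h|_\dO .
\]
The nodal values of $p_h$ lie in $[q_a,q_b]$. Hence $p_h\in\Qad\cap V_h^\partial$,
and $p_h$ is admissible for both discretizations.

\begin{lemma}\label{lem:comparison}
These functions satisfy
\begin{gather}
 \norm{g-g_h}_\dO+\norm{\oq-p_h}_\dO+\norm{\ou-S_hp_h}\le c\,\eps_h,
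 \label{eq:approx}\\
 (g_h-p_h,q-p_h)_\dO\le c\,\eps_h\norm{q-p_h}_\dO
 \qquad\text{for all }q\in\Qad.\label{eq:almost}
\end{gather}
\end{lemma}

\begin{proof}
Let $T$ be a closed boundary triangle of the mesh, and $K$ the cell it belongs to.
The range $I_T=g_h(T)$ is an interval. Let $\mu$ be the function on $\dO$ that
equals the length of $I_T$ on each $T$, so that $\mu\le h\abs{\nabla G_h|_K}$ on
$T$. The scaled trace inequality
$\norm{v}_T^2\le c(h^{-1}\norm{v}_K^2+h\norm{\nabla v}_K^2)$ and \eqref{eq:sz} give
\[
 \norm{g-g_h}_T^2+\norm{\mu}_T^2\le ch\norm{\nabla G}_{\widetilde K}^2
 \le ch^2\norm{(\rho+h)^{-\frac12}\D\oz}_{\widetilde K}^2 .
\]
In the last step we used Lemma~\ref{lem:trace} and $\rho\le2h$ on $\widetilde K$.
Summing over $T$, we get
\begin{equation}\label{eq:mu}
 \norm{g-g_h}_\dO+\norm{\mu}_\dO\le c\,\eps_h .
\end{equation}

On $T$, both $p_h$ and $\Pi(g_h)$ take values in the interval $\Pi(I_T)$, which is
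no longer than $I_T$. Since $\oq=\Pi(g)$, it follows that
$\abs{\oq-p_h}\le\abs{g-g_h}+\mu$. This bounds the second term in
\eqref{eq:approx}.

Truncation does not increase differences of nodal values, so
$\abs{\nabla U_h}\le c\abs{\nabla G_h}$ on every cell. By the minimizing property of
$S_h$, estimate \eqref{eq:sz} and Lemma~\ref{lem:trace},
\[
 h\norm{\nabla S_hp_h}\le h\norm{\nabla U_h}\le ch\norm{\nabla G}\le c\,\eps_h .
\]
The boundedness of $S$ and Lemma~\ref{lem:duality} now give
\[
 \norm{\ou-S_hp_h}\le\norm{S(\oq-p_h)}+\norm{Sp_h-S_hp_h}\le c\,\eps_h,
\]
which completes the proof of \eqref{eq:approx}.

Finally, let $q\in\Qad$. If $I_T$ meets $[q_a,q_b]$, then $\Pi(I_T)\subset I_T$, so
$\abs{g_h-p_h}\le\mu$ on $T$. Otherwise, either $g_h>q_b=p_h$ on all of $T$ or
$g_h<q_a=p_h$ on all of $T$, and then $(g_h-p_h)(q-p_h)\le0$ on $T$. In every case
$(g_h-p_h)(q-p_h)\le\mu\abs{q-p_h}$, and \eqref{eq:almost} follows from
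\eqref{eq:mu}.
\end{proof}

\subsection{Variational and cellwise linear discretization}

\begin{theorem}\label{thm:main}
Let $\Om\subset\R^3$ be a bounded convex polyhedron, let $q_a<0<q_b$ and
$u_d\in H^1(\Om)$, and let the meshes be shape regular and quasi-uniform. Let $\oq$
solve \eqref{eq:problem}, and let $\oq_h$ solve \eqref{eq:discrete} with either
$\Qadh=\Qad$ or $\Qadh=\Qad\cap V_h^\partial$. Then, for
$0<s<\min(\lambda_\Om-1,\frac12)$,
\[
 \norm{\oq-\oq_h}_{L^2(\dO)}+\norm{\ou-\ou_h}_{L^2(\Om)}
 \le c\,h^{\frac12+s}\norm{u_d}_{H^1(\Om)} .
\]
If $\lambda_\Om>\frac32$, then moreover
\[
 \norm{\oq-\oq_h}_{L^2(\dO)}+\norm{\ou-\ou_h}_{L^2(\Om)}
 \le c\,h\,(1+\abs{\ln h})^{\frac12}\norm{u_d}_{H^1(\Om)} .
\]
The constants are independent of $h$ and $u_d$.
\end{theorem}

\begin{proof}
Put $\delta=\oq_h-p_h$ and $v_h=S_h\delta$. Inequality \eqref{eq:vi} with $q=p_h$
can be written as
\[
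 \norm{v_h}^2+\alpha\norm{\delta}_\dO^2
 \le(\ou-S_hp_h,v_h)-(\ou-u_d,v_h)-\alpha(p_h,\delta)_\dO .
\]
Since $\ou-u_d=-\Delta\oz$ and $i_h\oz\in V_h$, formulas \eqref{eq:green} and
\eqref{eq:Sh} give
\[
 (\ou-u_d,v_h)=(\nabla(\oz-i_h\oz),\nabla v_h)-\alpha(g,P_h^\partial\delta)_\dO .
\]
Using $(g_h,P_h^\partial\delta)_\dO=(g_h,\delta)_\dO$, we arrive at
\begin{multline}\label{eq:energy}
 \norm{v_h}^2+\alpha\norm{\delta}_\dO^2
 \le(\ou-S_hp_h,v_h)+\alpha(g-g_h,P_h^\partial\delta)_\dO
 +\alpha(g_h-p_h,\delta)_\dO\\
 -(\nabla(\oz-i_h\oz),\nabla v_h).
\end{multline}
By Lemma~\ref{lem:comparison} with $q=\oq_h$, the first three terms on the right add
up to at most $c\,\eps_h(\norm{v_h}+\norm{\delta}_\dO)$. The weight $\rho+h$ varies
by at most a factor $2$ on each cell, so \eqref{eq:lagrange} and
Theorem~\ref{thm:stab} yield
\[
 \abs{(\nabla(\oz-i_h\oz),\nabla v_h)}
 \le\norm{(\rho+h)^{-\frac12}\nabla(\oz-i_h\oz)}\,
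 \norm{(\rho+h)^{\frac12}\nabla v_h}
 \le c\,\eps_h\norm{\delta}_\dO .
\]
Thus \eqref{eq:energy} implies $\norm{v_h}+\norm{\delta}_\dO\le c\,\eps_h$, and with
\eqref{eq:approx} we conclude that
\[
 \norm{\oq-\oq_h}_\dO+\norm{\ou-\ou_h}\le c\,\eps_h .
\]
Theorem~\ref{thm:reg} with $f=\ou-u_d$ and Proposition~\ref{prop:opt} give
$\eps_h\le c\,h\Lambda_h^{1/2}\norm{u_d}_{H^1(\Om)}$ for every $s$ satisfying
\eqref{eq:s}. For $s<\frac12$ this is the first estimate. If
$\lambda_\Om>\frac32$, we may take $s=\frac12$ and obtain the second.
\end{proof}

For $h\le\frac12$ we have $(1+\abs{\ln h})^{1/2}\le c\abs{\ln h}$. So
Theorem~\ref{thm:main} contains both estimates of \cite[Theorems 16 and 17]{PV},
under the same assumptions.

\end{document}
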